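# A SHARP CUBE-ROOT ITERATION BOUND FOR THE HYBRID DY–CD–HS METHOD WITH EXACT WOLFE STEPS IN TWO VARIABLES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hybrid conjugate gradient method of Hallal, Belloufi and Sellami combines the Dai-Yuan (DY), conjugate-descent (CD) and Hestenes-Stiefel (HS) formulas with Powell's restart. We study it on smooth strongly convex functions of two variables with condition number $\kappa$. The line searches are exact and are required to satisfy the strong Wolfe conditions with a fixed decrease parameter $\delta<1/2$. We prove that the worst-case number of iterations needed to halve the error is $\kappa^{1/3}$, up to logarithmic factors, for every choice of the convex weights. Under the same rules, with $\delta\le1/3$, each of DY, CD and HS without restart can need a number of iterations of order $\sqrt\kappa$. Further examples show that the cube-root bound fails without the decrease condition and in three variables.

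**Mathematics Subject Classification.** 65K05, 90C25, 90C60.

**Keywords.** Hybrid conjugate gradient method, Powell restart, strong Wolfe conditions, worst-case complexity, lower bound.

## 1. Introduction

We are concerned with the problem

$$\min\{f(x),\ x\in\mathbb R^n\},\tag{1}$$

where $f$ belongs to the class $\mathcal F(\mu,K)$ of $\mu$-strongly convex functions with $K$-Lipschitz gradient. We put $\kappa=K/\mu\ge2$ and denote the minimum value by $f_*$.

A conjugate gradient (CG) method generates

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_0=-g_0,\qquad d_{k+1}=-g_{k+1}+\beta_ks_k.\tag{2}$$

Here $g_k=\nabla f(x_k)$ and $s_k=x_{k+1}-x_k$, and we write $f_k=f(x_k)$ and $y_k=g_{k+1}-g_k$. The DY, CD and HS methods [4, 7, 9] correspond to

$$\beta_k^{DY}=\frac{\|g_{k+1}\|^2}{s_k^Ty_k},\qquad \beta_k^{CD}=\frac{\|g_{k+1}\|^2}{-s_k^Tg_k},\qquad \beta_k^{HS}=\frac{g_{k+1}^Ty_k}{s_k^Ty_k}.$$

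Andrei [1] used a convex combination of HS and DY. Hallal, Belloufi and Sellami [8] proposed

$$\beta_k=\lambda_k\beta_k^{DY}+\theta_k\beta_k^{CD}+(1-\lambda_k-\theta_k)\beta_k^{HS},\tag{3}$$

together with Powell's restart [13] and the strong Wolfe conditions

$$f_{k+1}-f_k\le\delta g_k^Ts_k,\tag{4}$$

$$|g_{k+1}^Td_k|\le-\sigma g_k^Td_k,\tag{5}$$

where $0<\delta\le\sigma<5/11$. Their convergence theorem gives no rate, and their advantage over DY and CD is experimental. We ask what rate can be added to that theorem, and whether an advantage over the three constituents can be proved.

The known global rates for classical CG methods with exact line search are pessimistic. The dimension-free bounds of Polyak [12] and of Das Gupta *et al.* [5] do not improve on steepest descent, and slow examples are given in [5, 11]. Steepest descent itself needs order $\kappa$ iterations to halve the error, already on quadratics in two variables [6]. Karimi and Vavasis [10] obtain order $\sqrt\kappa$ by switching to accelerated gradient steps. The fast rates of Cohen [2] are local, and Powell's two-variable convergence theorem for DFP [14] gives no bound in terms of $\kappa$. We know of no earlier global bound below $\sqrt\kappa$ for a classical restarted CG method on $\mathcal F(\mu,K)$, even for $n=2$.

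Let $N$ be the number of iterations needed to halve $f_k-f_*$. For exact line searches and large $\kappa$ we prove the following. The first two rows are the main results, and the last two show the role of the hypotheses.

| Method | Dimension | Condition (4) | Worst-case $N$ |
|---|---|---|---|
| Hybrid, any weights | $2$ | fixed $\delta<1/2$ | $\kappa^{1/3}$, up to logarithms |
| DY, CD or HS, no restart | $2$ | $\delta\le1/3$ | at least of order $\sqrt\kappa$ |
| Hybrid, $\lambda_k+\theta_k$ constant | $2$ | not imposed | $\sqrt\kappa$, up to logarithms |
| Hybrid, any weights | $\ge3$ | $\delta\le1/4$ | of order $\kappa$ |

Section 2 describes the method, and Section 3 gives its descent properties. The upper bounds are proved in Section 4. Section 5 contains the lower bounds and the comparisons, and Section 6 concludes.

## 2. The hybrid conjugate gradient method

We study the algorithm of [8] with exact steps, zero stopping tolerance and arbitrary convex weights.

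**Algorithm 1**

**Step 1:** Choose $x_0$. Set $d_0=-g_0$ and $k=0$.

**Step 2:** Let $x_{k+1}$ minimize $f$ on the line $x_k+\mathbb Rd_k$. Stop if $g_{k+1}=0$.

**Step 3:** If $|g_{k+1}^Tg_k|\ge0.2\|g_{k+1}\|^2$, set $d_{k+1}=-g_{k+1}$.

**Step 4:** Otherwise choose $\lambda_k,\theta_k\ge0$ with $\lambda_k+\theta_k\le1$, and compute $d_{k+1}$ from (2) and (3).

**Step 5:** Increase $k$ by one and return to Step 2.

Exact steps satisfy (5) for every $\sigma$. They are therefore admissible in [8] precisely when they satisfy (4).

For $k\ge1$ put

$$\eta_k=\frac{g_k^Tg_{k-1}}{\|g_k\|^2},\qquad \omega_k=\lambda_{k-1}+\theta_{k-1}\in[0,1].$$

We call $k$ a *restart index* if $k=0$ or $|\eta_k|\ge0.2$. If $k$ is a restart index, then $g_{k+1}\perp g_k$, so $k+1$ is not one.

Exactness gives $g_k^Td_k=-\|g_k\|^2$ and $s_k^Ty_k=-s_k^Tg_k=\alpha_k\|g_k\|^2$. Hence, at an index without restart,

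$$d_k=-g_k+\chi_kd_{k-1},\qquad \chi_k=\bigl(1-(1-\omega_k)\eta_k\bigr)\frac{\|g_k\|^2}{\|g_{k-1}\|^2}.\tag{6}$$

The value $\omega_k=0$ gives HS, and $\omega_k=1$ gives both DY and CD. In [8], $\lambda_k$ is computed from the Dai-Liao condition [3] and then truncated. For exact steps this gives $\lambda_k=0$, so the choice $\theta_k=1/4$ of [8] corresponds to $\omega_k=1/4$.

By (6), $g_{k-1}^Td_k=-(1+\omega_k\eta_k)\|g_k\|^2$. Thus, for all $k\ge1$,

$$d_k\perp v_k:=\gamma_kg_k-g_{k-1},\qquad \gamma_k=\begin{cases}\eta_k&\text{at a restart,}\\ 1+\omega_k\eta_k&\text{otherwise.}\end{cases}\tag{7}$$

## 3. The descent properties

Put

$$E_k=f_k-f_*,\qquad \Delta_k=f_k-f_{k+1},\qquad \tau_k=-g_k^Ts_k.$$

Condition (4) reads $\Delta_k\ge\delta\tau_k$. For $E_{k_0}>0$, let $N(k_0)$ be the number of indices $k\ge k_0$ with $E_k>E_{k_0}/2$, and let $N=N(0)$. The letter $C$ and the $O$-symbols denote absolute constants.

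**Lemma 3.1.** *In any dimension, Algorithm 1 satisfies*

$$\|y_k\|^2\le2K\Delta_k,\qquad \Delta_k\le\tau_k\le\|y_k\|\|s_k\|\le2\sqrt\kappa\,\Delta_k,\tag{8}$$

*and $N(k_0)\le C\kappa$.*

*Proof.* By exactness, $\Delta_k=f_k-f_{k+1}-g_{k+1}^T(x_k-x_{k+1})$. The standard inequalities for $\mathcal F(\mu,K)$ give $\Delta_k\ge\|y_k\|^2/(2K)$ and $\Delta_k\ge\mu\|s_k\|^2/2$. Convexity gives $\Delta_k\le\tau_k=y_k^Ts_k$. This proves (8).

At a restart index, $\|y_k\|\ge\|g_k\|$. At any other index, $\|y_{k-1}\|\ge(1-\eta_k)\|g_k\|\ge0.8\|g_k\|$. Since $\|g_k\|^2\ge2\mu E_k$, both cases give $\Delta_{k-1}+\Delta_k\ge0.64E_k/\kappa$ for $k\ge1$. The last claim follows. □

In the rest of this section and in Section 4, we take $n=2$ and consider only nonzero gradients. The vectors $g_{k-1}$ and $g_k$ are independent, because $d_{k-1}$ is orthogonal to exactly one of them. By (7), $g_{k+1}=c_kv_k$ for a scalar $c_k$. Define

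$$A_k=|\det(g_{k-1},g_k)|,\qquad R_k=\max\{\|g_{k-1}\|,\|g_k\|\},\qquad \nu_k=1+c_k(1-\gamma_k),$$

$$P_k=\Delta_{k-1}+\Delta_k,\qquad B_k=\tau_{k-1}+\Delta_k\ge P_k.$$

**Lemma 3.2.** *We have*

$$A_{k+1}=|c_k|A_k,\qquad y_k=c_ky_{k-1}-\nu_kg_k,\tag{9}$$

$$\tau_{k-1}\|g_k\|=A_k\|s_{k-1}\|,\qquad -c_k\tau_{k-1}\le P_k.\tag{10}$$

*Proof.* Substituting $g_{k+1}=c_kv_k$ gives (9). The identity in (10) follows from $s_{k-1}\perp g_k$. Finally, convexity gives

$$f_{k-1}\ge f_{k+1}-g_{k+1}^T(s_{k-1}+s_k)=f_{k+1}-c_k\tau_{k-1}.\qquad\square$$

By (9), $\nu_k=0$ exactly when the three points $g_{k-1},g_k,g_{k+1}$ are collinear.

## 4. The convergence analysis

We first show that the restart test forces frequent triples of gradients that are far from collinear. We then use convexity to bound the number of such triples.

Fix $k_0$, and let $I$ be the interval of indices counted by $N(k_0)$. Rescaling $x$ and $f$ preserves (4), (6), the restart test and $\kappa$. We may therefore assume that $\mu=1$, $K=\kappa$, $f_*=0$ and $f_{k_0}=1$. Then

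$$\tfrac12<f_k\le1,\qquad 1\le\|g_k\|^2\le2\kappa\qquad(k\in I).\tag{11}$$

Put $L=\log_2(2\kappa)$ and $\Lambda=25L\ge50$.

**Lemma 4.1.** *Any $CL$ consecutive indices of $I$ contain a restart index.*

*Proof.* Let $\varphi_k\in[0,\pi/2)$ be the angle between $d_k$ and $-g_k$, so that $\|d_k\|=\|g_k\|/\cos\varphi_k$. Suppose that $k-1,k\in I$ and that $k$ is not a restart index. Put $r_k=\|g_k\|/\|g_{k-1}\|$.

Since $g_k\perp d_{k-1}$ and $n=2$, we have $|\eta_k|=\sin\varphi_{k-1}/r_k$. Hence $r_k>5\sin\varphi_{k-1}$. By (6) and (11),

$$\tan\varphi_k=\frac{\chi_k\|d_{k-1}\|}{\|g_k\|}\ge\frac{0.8\,r_k}{\cos\varphi_{k-1}}\ge\max\Bigl\{\frac{0.8}{\sqrt{2\kappa}},\ 4\tan\varphi_{k-1}\Bigr\}.$$

After $O(L)$ indices without restart we thus have $\tan\varphi_k\ge1$. From then on $r_k>3$ until the next restart. By (11), this lasts for at most $O(L)$ indices. □

We call $k$ *good* if $k-1,k,k+1\in I$ and

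$$|\nu_k|\ge\frac{1+|c_k|}{\Lambda},\qquad A_k\ge\frac{\|y_{k-1}\|}{2}\ge\frac{R_k}{4}.\tag{12}$$

Note that $A_k/\|y_{k-1}\|$ is the distance from the origin to the line through $g_{k-1}$ and $g_k$.

**Lemma 4.2.** *Any $CL$ consecutive indices of $I$ contain a good index.*

*Proof.* Let $j$ be a restart index such that all integers in $[j,j+2L+2]$ belong to $I$. By Lemma 4.1, it suffices to find a good index among them. Call $k>j$ *flat* if the first inequality of (12) fails.

**Case 1:** $k$ is flat and is not a restart index. Then $|1-\gamma_k|\le1/5$, so

$$1\le|\nu_k|+|c_k|/5\le(1+|c_k|)/50+|c_k|/5.$$

Hence $|c_k|>4$. Projection on $g_k$ shows that $\|v_k\|$ and $\|y_{k-1}\|$ are at least $0.8\|g_k\|$. With (9), we get

$$\|g_{k+1}\|\ge3\|g_k\|,\qquad \|y_k\|\le|c_k|(1+2/\Lambda)\|y_{k-1}\|.\tag{13}$$

**Case 2:** $k$ is a flat restart index and $k-1$ is flat. Case 1 applies to $k-1$, so $|\gamma_k|=|\eta_k|\le1/3$. Then $1\le(1+|c_k|)/50+4|c_k|/3$, and hence $|c_k|>1/2$.

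Suppose that $j+1,\dots,k-1$ are all flat. At most half of them are restart indices, and $A_{j+1}=\|g_j\|\|g_{j+1}\|\ge1$. The two cases and (9) give $A_k\ge2^{(k-1-j)/2}$. On the other hand, $A_k\le2\kappa=2^L$. So the first non-flat index $k>j$ satisfies $k\le j+2L+1$. We check the rest of (12) for this $k$.

Let $i$ be the last restart index in $[j,k-1]$. Since $g_i\perp g_{i+1}$ and both have norm at least one, $A_{i+1}/\|y_i\|\ge1/\sqrt2$. By (9) and (13),

$$\frac{A_k}{\|y_{k-1}\|}\ge\frac{(1+2/\Lambda)^{-2L}}{\sqrt2}\ge\frac{e^{-4/25}}{\sqrt2}>\frac12.$$

Finally, either $g_k\perp g_{k-1}$ or $\|g_k\|\ge3\|g_{k-1}\|$. In both cases $\|y_{k-1}\|\ge R_k/2$. □

For a good index $k$, put $c_k^-=\max\{-c_k,0\}$ and

$$a_k=\frac14\max\Bigl\{\min\{1,c_k^-\},\ \frac{\|g_k\|}{R_k}\Bigr\}\le\frac14,\qquad W_k=\frac{A_k}{36a_kR_k^2}.$$

**Lemma 4.3.** *We have*

$$\sum_{k\ \mathrm{good}}\frac{W_kP_k}{B_k}\le CL^4.\tag{14}$$

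*Proof.* For $p\in\mathbb R^2$, let $x(p)$ be the unique point with $\nabla f(x(p))=p$, and put $T(p)=f(x(p))$. Let $\epsilon=1/(20\Lambda)$. Let $\mathcal R$ be the set of integer powers of $1+\epsilon/4$ in $[1/4,2\sqrt{2\kappa}]$. It has $O(L^2)$ elements.

We claim that for each good $k$ there is an arc $U_k$ of unit vectors, of length at least $W_k$, such that

$$\min_{r\in\mathcal R}|T(ru)-f_k|\le100\Lambda B_k\qquad(u\in U_k).\tag{15}$$

To prove this, consider the nonnegative convex function

$$\Psi(p)=\max_x\{f_k+p^T(x-x_k)-f(x)\}.$$

Its gradient is $x(p)-x_k$, so

$$T(p)-f_k=p^T\nabla\Psi(p)-\Psi(p).\tag{16}$$

Its values at $g_{k-1},g_k,g_{k+1}$ are $\tau_{k-1}-\Delta_{k-1}$, $0$ and $\Delta_k$. Hence $0\le\Psi\le B_k$ on the triangle with these vertices.

Let $p=ag_{k-1}+(1-a)g_k$ with $a\in[a_k,2a_k]$, and let $U_k$ be the set of directions of these points. The two extreme points have norm at most $\|g_k\|+2a_kR_k\le6a_kR_k$, and their determinant is $\pm a_kA_k$. So $U_k$ has length at least $W_k$. Also $1/2\le\|p\|\le\sqrt{2\kappa}$, by (11) and (12).

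Put $z=\epsilon/|\nu_k|$ and $\zeta=1-z\nu_k=1\pm\epsilon$. By (9),

$$\zeta p=zg_{k+1}+(\zeta a+zc_k)g_{k-1}+\bigl(\zeta(1-a)-z(1+c_k-\nu_k)\bigr)g_k.$$

The three coefficients sum to one. By (12), $z(1+|c_k|)\le1/20$. Thus $zc_k^-\le a_k/5$, so the second coefficient is positive. The third is at least $(1-\epsilon)/2-1/20-\epsilon>0$. Therefore the segment from $p$ to $\zeta p$ lies in the triangle.

The convex function $t\mapsto\Psi(tp)$ takes values in $[0,B_k]$ between $1$ and $\zeta$. On the middle third of this interval, its derivative is at most $3B_k/\epsilon$ in absolute value. There (16) gives $|T(tp)-f_k|\le5B_k/\epsilon$. The endpoints of the middle third have ratio at least $1+\epsilon/4$, so it contains a $t$ with $t\|p\|\in\mathcal R$. This proves (15).

Now fix a number $T$, and consider the good indices with $|T-f_k|\le100\Lambda B_k$. By (8), (11) and (12), $B_k\ge P_k\ge1/(8\kappa)$. For $t\in[f_{k+1},f_{k-1}]$ it follows that $|T-t|+1/\kappa\le102\Lambda B_k$. Therefore

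$$\frac{P_k}{B_k}\le102\Lambda\int_{f_{k+1}}^{f_{k-1}}\frac{dt}{|T-t|+1/\kappa}.$$

These intervals lie in $[1/2,1]$ and cover almost every point at most twice. The sum of $P_k/B_k$ over the indices considered is thus at most $408\Lambda\ln(1+\kappa)=O(L^2)$.

Apply this with $T=T(ru)$ for each $r\in\mathcal R$. By (15), every unit vector $u$ satisfies

$$\sum_{k:\ u\in U_k}P_k/B_k\le CL^4.$$

Integration over $u$ gives (14). □

**Theorem 4.4.** *Let $n=2$ and $f\in\mathcal F(\mu,K)$. Run Algorithm 1 with any weights, and let $E_{k_0}>0$.*

*(a) If the steps satisfy (4) with $\delta\in(0,1)$, then*

$$N(k_0)\le C\,\delta^{-2/3}\kappa^{1/3}(\log2\kappa)^{11/3}.$$

*(b) Whether or not (4) holds, $N(k_0)\le C\sqrt\kappa\,(\log2\kappa)^5$.*

*Proof.* Let $G$ be the number of good indices. Lemma 4.2 gives $N(k_0)\le CL(G+1)$. All sums below are over the good indices.

(a) By (4), $P_k/B_k\ge\delta$. By (12), $W_k\ge1/(36R_k)$. Thus (14), (12) and (8) give

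$$\sum\frac1{R_k}\le\frac{CL^4}{\delta},\qquad \sum R_k^2\le4\sum\|y_{k-1}\|^2\le8\kappa\sum\Delta_{k-1}\le4\kappa.$$

By Hölder's inequality,

$$G\le\Bigl(\sum R_k^{-1}\Bigr)^{2/3}\Bigl(\sum R_k^2\Bigr)^{1/3}\le C\delta^{-2/3}\kappa^{1/3}L^{8/3}.$$

(b) By (10),

$$a_kB_k\le\frac14\Bigl(c_k^-\tau_{k-1}+\frac{\|g_k\|\tau_{k-1}}{R_k}+\Delta_k\Bigr)\le\frac{P_k}2+\frac{A_k\|s_{k-1}\|}{4R_k}.$$

With (12), (11) and (8), we obtain

$$B_k/W_k\le72R_kP_k+18\|y_{k-1}\|\|s_{k-1}\|\le C\sqrt\kappa\,P_k.$$

Now (14) gives $G\le C\sqrt\kappa\,L^4$. □

Since $k_0$ is arbitrary, reducing the error by a factor $\varepsilon\in(0,1)$ takes at most $\lceil\log_2(1/\varepsilon)\rceil$ times these bounds.

## 5. The lower bounds and comparisons

### 5.1. The exponent 1/3 cannot be improved

Our example is a smoothed penalty function for projecting $a=(3,0)$ on the unit disc. Put $h=(\kappa-1)^{-1/3}$ and

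$$f(x)=\tfrac12\|x-a\|^2+\Phi(\|x\|-1),\qquad \Phi(t)=\begin{cases}0,&t\le0,\\ t^2/(2h^3),&0\le t\le h^2,\\ t/h-h/2,&t\ge h^2.\end{cases}\tag{17}$$

The second term is the Moreau envelope, with parameter $h^3$, of $h^{-1}$ times the distance to the disc. Hence $f\in\mathcal F(1,\kappa)$.

**Theorem 5.1.** *Let $\delta<1/2$, and let $\kappa$ be sufficiently large in terms of $\delta$. Apply Algorithm 1, with any weights, to (17) from $x_0=(1+4h^2)(1/2,-\sqrt3/2)$. Then $N\ge\kappa^{1/3}/8$, and all steps taken until the error is halved satisfy (4) and (5).*

*Proof.* Let $\psi_j$ be the polar angle of $x_j$. Write

$$\|x_j\|=1+z_jh^2,\qquad n_j=(\cos\psi_j,\sin\psi_j),\qquad t_j=(-\sin\psi_j,\cos\psi_j).$$

Then $g_j=x_j-a+\Phi'(z_jh^2)n_j$.

Consider a restart index, relabelled $0$, with $4\le z_0\le8$ and $-\pi/3\le\psi_0\le-0.7$. We also allow $3\le z_0\le4$. Put $b=a^Tt_0=-3\sin\psi_0\in[1.9,2.6]$. We claim that index $3$ is a restart index, that

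$$z_3=b^2+O(h)\in[3,8],\qquad \psi_3=\psi_0+2bh+O(h^2),\tag{18}$$

and that $\Delta_j\ge(1/2-O(h))\tau_j$ for $j=0,1,2$.

*The first step.* The unit search direction is $w=-n_0+O(h)$. The ray reaches the unit circle after a distance $O(h^2)$. There the directional derivative is $a^Tn_0-1+O(h)>0$. So $x_1$ lies outside the disc, $s_0=O(h^2)$ and $n_1=n_0+O(h^2)$.

The equation $w^Tg_1=0$ gives $\Phi'(z_1h^2)=O(1)$. Hence $z_1=O(h)$ and $g_1=O(1)$. It follows that

$$\tau_0=z_0h+O(h^2),\qquad \Delta_0=(z_0-\tfrac12)h+O(h^2).$$

*A tangential step.* Suppose that $x_j=x_0+O(h)$, $0\le z_j=O(1)$ and

$$w:=d_j/\|d_j\|=t_j+O(h^2).\tag{19}$$

At $x=x_j+\xi hw$, with $0\le\xi\le3$, we have

$$\|x\|=1+(z_j+\xi^2/2)h^2+O(h^3),\qquad \frac{w^Tx}{\|x\|}=\xi h+O(h^2),\qquad w^T(x-a)=-b+O(h).$$

For $\xi\in[3/2,3]$ the penalty has slope $1/h$, so the directional derivative is $\xi-b+O(h)$. The line minimizer is therefore at $\xi=b+O(h)$. This gives

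$$z_{j+1}=z_j+b^2/2+O(h),\qquad \psi_{j+1}=\psi_j+bh+O(h^2),\qquad \tau_j=b^2h+O(h^2).$$

The quadratic term decreases by $b^2h+O(h^2)$. The penalty increases by at most $b^2h/2+O(h^2)$. Thus $\Delta_j\ge(1/2-O(h))\tau_j$.

*The second and third steps are tangential.* By (7), it suffices to show that $|n_j^Tv_j|=h^{-1}+O(1)$ and $t_j^Tv_j=O(h)$. The sign in (19) then follows from descent, because $t_j^Tg_j=-b+O(h)$ and $g_j=O(1/h)$.

For $j=1$ we have $\gamma_1=1$, and

$$v_1=s_0+\Phi'(z_1h^2)n_1-h^{-1}n_0=-(h^{-1}+O(1))n_1+O(h).$$

For $j=2$ we have $g_2=h^{-1}n_2+O(1)$ and $g_1=O(1)$, so $\eta_2=O(h)$. There is no restart, and $\gamma_2=1+O(h)$ for all weights. Both $t_2^Tg_2$ and $t_2^Tg_1$ equal $-b+O(h)$. Hence $v_2$ also has the required form.

This proves (18). Moreover $\eta_3=1+O(h)$, so the method restarts, and the claim is proved.

*The number of iterations.* By induction, the pattern continues until a restart occurs at an angle $-0.7+O(h)$. Along these iterates, $f_k=5-3\cos\psi_k+O(h)$. In particular, $f_0=3.5+O(h)$.

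Since $\Phi(t)\ge t/h-h/2$ for $t\ge0$, we have $f_*=2+O(h)$. So the error is halved at the level $2.75+O(h)$. As $5-3\cos0.7<2.71$, this happens while the pattern continues, and (4) holds until then. As $5-3\cos(\pi/4)>2.87$, it does not happen while $\psi_k\le-\pi/4$.

The angle grows by at most $6h$ in three iterations. Therefore $N\ge3\lfloor\pi/(72h)\rfloor\ge\kappa^{1/3}/8$ for large $\kappa$. □

In particular, no improved analysis of the algorithm of [8] can guarantee that the error is halved in $o(\kappa^{1/3})$ iterations. This holds for all of its line search parameters, and even for exact steps in two variables, where a quadratic is minimized in two iterations.

The proof of Theorem 4.4(a) uses (4) only for steps within $I$. So Theorems 4.4(a) and 5.1 apply to the same runs.

### 5.2. The comparison with DY, CD and HS

For finitely many triples $(x_i,g_i,f_i)$, put

$$\ell_j(x)=f_j+g_j^T(x-x_j),\qquad D_{ij}=f_i-\ell_j(x_i).$$

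Taylor, Hendrickx and Glineur [15, Theorem 4] proved that some $f\in\mathcal F(\mu,K)$ has these values and gradients if and only if, for all $i,j$,

$$2\Bigl(1-\frac\mu K\Bigr)D_{ij}\ge\frac{\|g_i-g_j\|^2}{K}+\mu\|x_i-x_j\|^2-\frac{2\mu}K(g_i-g_j)^T(x_i-x_j).$$

The last inner product equals $D_{ij}+D_{ji}$. Taking $K=2M_1$ and $\mu=1/(2M_2)$ gives the following consequence.

**Lemma 5.2.** *Let $M_1,M_2\ge1$. If $\|g_i-g_j\|^2\le M_1D_{ij}$ and $\|x_i-x_j\|^2\le M_2D_{ij}$ for all $i,j$, then the triples are interpolated by some $f\in\mathcal F(\mu,K)$ with $\kappa=4M_1M_2$.*

By (7), interpolated planar data form a run of the method if the first two gradients are orthogonal, each $s_k$ is orthogonal to $g_{k+1}$, and each later $g_{k+1}$ is a nonzero multiple of $v_k$.

**Theorem 5.3.** *Let $\kappa$ be sufficiently large. For each of DY, CD and HS, with exact line search and without restart, there are $f\in\mathcal F(\mu,K)$ on $\mathbb R^2$ with $K/\mu=\kappa$ and a starting point such that the first $\sqrt\kappa/C$ steps satisfy (4) with $\delta=1/3$ and do not halve the error.*

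*Proof.* Let $h$ be small and $J=\lfloor1/(2h)\rfloor$. Let $e_1,e_2$ be the coordinate vectors. We construct main triples with indices $0,\dots,J$, where $x_0=0$ and $f_0=0$. The run starts at a negative index. We also include the minimizer

$$x_*=(2,-29),\qquad g_*=0,\qquad f_*=-2.$$

All points will be $O(1)$ and all gradients $O(1/h)$. We verify Lemma 5.2 with $M_1=O(h^{-2})$ and $M_2=O(1)$. For distinct indices that are not both main, it suffices to show $D_{ij}\ge1/4$. The theorem then follows by taking $h=C/\sqrt\kappa$.

**Case 1: DY and CD.** We use Powell's spiral on a round quadratic [13], preceded by a steepest descent step that leads into it. Let $\phi=\arctan h$, and take the main triples from the function $(\|x+e_2\|^2-1)/(2h)$ at

$$x_k=-e_2+\cos^k\!\phi\,(\sin k\phi,\cos k\phi).$$

Start at $x_{-1}=-e_1$, with $g_{-1}=-e_1$ and $f_{-1}=1/2$.

We have $g_{-1}\perp g_0$ and $s_k\perp g_{k+1}$, and $v_0=(1,1/h)$ is parallel to $g_1$. For $k\ge1$ we have $\eta_k=1$. So $v_k=2g_k-g_{k-1}$ is the reflection of $g_{k-1}$ in the line $\mathbb Rg_k$, and it is parallel to $g_{k+1}$. Every step has $\Delta_k=\tau_k/2$.

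For main indices, $D_{ij}=\|x_i-x_j\|^2/(2h)=h\|g_i-g_j\|^2/2$, and $-1/4\le f_k\le0$. Also $\ell_k(x)\le g_k^Tx$, which is at most $0$ at $x_{-1}$ and at most $-3$ at $x_*$. Finally, $\ell_{-1}(x)=-1/2-e_1^Tx$ and $\ell_*=-2$. So the remaining $D_{ij}$ are at least $1/4$. The error starts at $5/2$ and stays at least $7/4$.

**Case 2: HS.** Let $b=(7-\sqrt{13})/2$, so that $(9-b)(b-1)=3b$. Define sequences of period four by

$$(w_0,\dots,w_3)=(b,9,b,1),\qquad (q_0,\dots,q_3)=\frac{48(3+b)}{45+17b}\Bigl(\frac{b-9}3,\ 3,\ b-1,\ 1\Bigr).$$

Using $b^2=7b-9$, one checks that

$$q_k(w_{k-1}-w_k)=q_{k-1}w_k,\qquad \sum_{k=0}^3q_k^2=2\sum_{k=0}^3q_kw_k.\tag{20}$$

Set $X_0=Z_0=0$, $u_k=q_k+w_{k+1}-w_k$, $X_{k+1}=X_k+u_k$ and

$$Z_{k+1}-Z_k=w_{k+1}u_k-\tfrac12u_k^2=\tfrac12\bigl(w_{k+1}^2-(q_k-w_k)^2\bigr).\tag{21}$$

By (20), $Z_k$ has period four. With $p_k=X_k-w_k$, so that $p_{k+1}-p_k=q_k$, the main triples are

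$$x_k=\bigl(hX_k,\ h^2(Z_k-X_k^2/2)\bigr),\qquad g_k=\frac{(hp_k,1)}{w_k},\qquad f_k=h^2(Z_k/b-X_k).$$

Equation (21) says that $s_k\perp g_{k+1}$, and then $\tau_k=h^2q_ku_k/w_k$. The first identity in (20) says that $g_{k+1}$ is parallel to $v_k=g_k-g_{k-1}$ for $k\ge1$. To three decimals, the values over one period are:

| $k$ | $w_k$ | $X_k$ | $Z_k$ | $\Delta_k/h^2$ | $\tau_k/h^2$ |
|---|---|---|---|---|---|
| 0 | 1.697 | 0 | 0 | 0.559 | 0.564 |
| 1 | 9 | −0.129 | −1.168 | 1.015 | 1.889 |
| 2 | 1.697 | 1.727 | 0.260 | 1.192 | 1.795 |
| 3 | 1 | 3.159 | 0.667 | 4.143 | 11.449 |

Also $X_{k+4}-X_k\approx6.909$. Thus $\Delta_k>\tau_k/3$, and $|X_i-X_j|>0.1$ for $i\ne j$. For $0\le k\le J$ we have $f_k=O(h)$, and both $hX_k$ and $hp_k$ lie in $[-Ch,1]$.

Direct substitution gives

$$D_{ij}=h^2\Bigl[\Bigl(\frac1b-\frac1{w_j}\Bigr)(Z_i-Z_j)+\frac{(X_i-X_j)^2}{2w_j}\Bigr]\ge\frac{h^2(X_i-X_j)^2}{18}.$$

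Here the first term is nonnegative because $Z_j$ is minimal when $w_j=9$ and maximal when $w_j=1$. Since $g_i-g_j=O(1)$ and $\|x_i-x_j\|\le Ch|X_i-X_j|$, the main pairs satisfy the required bounds.

We reach this orbit in two steps. Put $S=1+b/(|q_0|h)$ and

$$g_{-1}=Sg_0-e_1,\qquad x_{-1}=(-1,hp_0),\qquad f_{-1}=\tfrac12,$$

$$g_{-2}=tg_0-e_1,\qquad x_{-2}=x_{-1}+g_{-2},\qquad f_{-2}=1,$$

where $t=e_1^Tg_{-1}/g_0^Tg_{-1}=O(h)$. Then $s_{-2}=-g_{-2}\perp g_{-1}$ and $s_{-1}\perp g_0$. Moreover,

$$v_{-1}=(S-t)g_0,\qquad v_0=-\frac{(hp_1,1)}{|q_0|h},$$

so these are HS steps. Both have $\Delta_k=1/2$ and $\tau_k=1+O(h)$.

It remains to check the other pairs.

- For a main index $k$, $\ell_k(x)\le g_k^Tx$. This is at most $Ch$ at $x_{-1}$ and $x_{-2}$, and at most $-3$ at $x_*$.
- The function $\ell_{-1}(x)=-1/2-e_1^Tx+Sg_0^Tx$ equals $1/2$ at $x_{-2}$ and is at most $-3$ at $x_*$. At the main points it is at most $-1/2+Ch$, because $g_0^Tx_k\le f_k\le0$.
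- At all the points, $\ell_{-2}(x)=-1-e_1^Tx+O(h)$ and $\ell_*=-2$.

Hence all remaining $D_{ij}$ are at least $1/4$. The error starts at $3$ and stays above $2-Ch$. □

Theorem 4.4 also covers the pure choices DY, CD and HS when they are restarted. The worst-case advantage of Algorithm 1 over the unrestarted methods therefore comes from Powell's test. The convex weights do not affect the exponent $1/3$.

### 5.3. The decrease condition and the dimension

Spiralling and slow examples for CG-type methods are known [5, 11, 16]. The next two are adapted to the restart test.

**Proposition 5.4.** *Let $\kappa$ be sufficiently large.*

*(a) For $n=2$ and any constant $\omega_k=\omega\in[0,1]$, Algorithm 1 can have $N\ge\sqrt\kappa/C$ if (4) is not imposed.*

*(b) For $n\ge3$ and any weights, the first $\kappa/C$ steps of Algorithm 1 can satisfy (4) with $\delta=1/4$ and fail to halve the error.*

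*Proof.* Let $\rho=1-h$ with $h$ small. We interpolate the triple $(0,0,0)$ and the triples

$$(x_k,g_k,f_k)=(\rho^ku_k,\ \rho^kp_k,\ \rho^{2k}/2),\qquad 0\le k\le1/(5h).$$

The error is not halved on this range. The pairs $(u_k,p_k)$ will be bounded, with $p_k^Tu_k=1$, and with $p_j^Tu_i\le1-h/2$ for distinct pairs. We have

$$D_{ij}=\tfrac12(\rho^i-\rho^j)^2+\rho^{i+j}(1-p_j^Tu_i),$$

$$\|x_i-x_j\|^2\le C(\rho^i-\rho^j)^2+2\rho^{i+j}\|u_i-u_j\|^2,$$

and the analogous estimate for the gradients. The origin is covered by replacing $\rho^i$ or $\rho^j$ with zero. So Lemma 5.2 applies with $M_1,M_2=O(1/h)$. If all $u_k$ are within $O(h)$ of each other, it applies with $M_2=O(1)$.

(a) Put $m=1-\omega/10$, $(u_{k+3},p_{k+3})=-(u_k,p_k)$ and

$$p_0=(1,0),\qquad p_1=\rho^{-1}(0,\tfrac13),\qquad p_2=m\rho^{-2}(-1,\tfrac13),$$

$$u_0=(1,3\rho^2),\qquad u_1=(\rho-\rho^3/m,\ 3\rho),\qquad u_2=(-\rho,\ 3\rho^2/m-3\rho).$$

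For $0\le i,j\le2$,

$$(p_j^Tu_i)=\begin{pmatrix}1&\rho&m(1-\rho^{-2})\\ \rho-\rho^3/m&1&\rho\\ -\rho&\rho/m-1&1\end{pmatrix}.$$

The off-diagonal entries are at most $\rho$ in absolute value. Also $p_{k+1}^Tu_k=\rho$, which means $s_k\perp g_{k+1}$.

We have $g_1\perp g_0$ and $g_2=m(g_1-g_0)$. Next, $\eta_2=1/(10m)<0.2$ and $\gamma_2=1/m$, so $v_2=-g_0$ is parallel to $g_3$. Finally, $\eta_3=m/\rho^3$ causes a restart, and the pattern repeats. Here $\kappa=O(h^{-2})$.

(b) In $\mathbb R^3$ put $r=\rho^2$, $v=(1,1,\sqrt2)/2$, $\Omega=2vv^T-I$ and $\zeta=r(1+r)/\sqrt2$. Take

$$x_0=(1,r,\zeta),\quad x_1=(r^2,r,\zeta),\quad g_0=e_1,\quad g_1=e_2,\quad x_{k+2}=r\Omega x_k,\quad g_{k+2}=r\Omega g_k.$$

The pairs $(u_k,p_k)$ have period four, and $u_k=2v+O(h)$. The products of $u_0$ with $p_1,p_2,p_3$ are $\rho$, $r-(1-r^2)/2$ and $(1+r^2)/(2\rho)$. The products of $u_1$ with $p_0,p_2,p_3$ are $\rho^3$, $\rho$ and $\rho^2$. All are at most $1-h/2$, and the other products follow by applying $\Omega$.

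The steps are

$$s_0=-(1-r^2)e_1,\qquad s_1=-\tfrac12r(1-r^2)(e_1+e_2).$$

They are parallel to $d_0,d_1$ and orthogonal to $g_1,g_2$, respectively. Since $\eta_2=1/(2r)$, every second index is a restart index, and the weights play no role. The ratios $\Delta_k/\tau_k$ alternate between $1/(2+2r)$ and $1/(1+r)$, so they exceed $1/4$. Here $\kappa=O(1/h)$. For $n>3$, add $\mu/2$ times the squared norm of the remaining variables, and start them at zero. □

## 6. Conclusions

For smooth strongly convex functions of two variables and exact steps satisfying the Wolfe conditions with fixed $\delta<1/2$, the restarted DY–CD–HS method has worst-case exponent exactly $1/3$ in the condition number. For $\delta\le1/3$, its three unrestarted constituents have exponent at least $1/2$. The restart, the decrease condition and the restriction to two variables are each needed for the cube-root bound.

The upper bounds count line searches and are not claimed for inexact steps. The lower bounds concern one halving of the error. We have not determined whether the logarithmic factors in Theorem 4.4 can be removed, or what the best dependence on $\delta$ is.

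## References

[1] N. Andrei, Another hybrid conjugate gradient algorithm for unconstrained optimization. *Numer. Algorithms* **47** (2008) 143–156.

[2] A.I. Cohen, Rate of convergence of several conjugate gradient algorithms. *SIAM J. Numer. Anal.* **9** (1972) 248–259.

[3] Y.H. Dai and L.Z. Liao, New conjugacy conditions and related nonlinear conjugate gradient methods. *Appl. Math. Optim.* **43** (2001) 87–101.

[4] Y.H. Dai and Y. Yuan, A nonlinear conjugate gradient method with a strong global convergence property. *SIAM J. Optim.* **10** (1999) 177–182.

[5] S. Das Gupta, R.M. Freund, X.A. Sun and A. Taylor, Nonlinear conjugate gradient methods: worst-case convergence rates via computer-assisted analyses. arXiv:2301.01530 (2023).

[6] E. de Klerk, F. Glineur and A.B. Taylor, On the worst-case complexity of the gradient method with exact line search for smooth strongly convex functions. *Optim. Lett.* **11** (2017) 1185–1199.

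[7] R. Fletcher, *Practical Methods of Optimization*, 2nd edition. Wiley (1987).

[8] A. Hallal, M. Belloufi and B. Sellami, An efficient new hybrid CG-method as convex combination of DY and CD and HS algorithms. *RAIRO-Oper. Res.* **56** (2022) 4047–4056.

[9] M.R. Hestenes and E. Stiefel, Methods of conjugate gradients for solving linear systems. *J. Res. Natl. Bur. Stand.* **49** (1952) 409–436.

[10] S. Karimi and S. Vavasis, Nonlinear conjugate gradient for smooth convex functions. arXiv:2111.11613 (2021).

[11] A.S. Nemirovsky and D.B. Yudin, *Problem Complexity and Method Efficiency in Optimization*. Wiley (1983).

[12] B.T. Polyak, The conjugate gradient method in extremal problems. *USSR Comput. Math. Math. Phys.* **9** (1969) 94–112.

[13] M.J.D. Powell, Restart procedures for the conjugate gradient method. *Math. Program.* **12** (1977) 241–254.

[14] M.J.D. Powell, On the convergence of the DFP algorithm for unconstrained optimization when there are only two variables. *Math. Program.* **87** (2000) 281–301.

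[15] A.B. Taylor, J.M. Hendrickx and F. Glineur, Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Math. Program.* **161** (2017) 307–345.

[16] J.R. Thompson, Examples of non-convergence of conjugate descent algorithms with exact line-searches. *Math. Program.* **12** (1977) 356–360.
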